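# ID3 Needs Independent Smoothing to Learn Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brutzkus, Daniely and Malach proved that ID3 learns $\log n$-juntas from polynomially many examples when every bias of a product distribution is perturbed independently. We determine how far this independence can be relaxed. If each smoothed bias is shared by $g$ coordinates, the sample complexity is $n^{\Theta(g)}$ for all $g\le \log n/(\log\log n)^2$, and it is polynomial only when $g$ is bounded. If there is a fixed number $r$ of smoothed biases, the sample complexity on $k$-juntas is $2^{\Theta(k^{2-1/(r+1)})}$. In particular, under the $p$-biased distribution with a random $p$, ID3 needs $n^{\Theta(\sqrt{\log n})}$ examples to learn $\log n$-juntas.

## 1 Introduction

Smoothed analysis offers an explanation for the practical success of greedy decision tree algorithms. The ID3 algorithm [1] fails on the parity of two uniform bits. However, Brutzkus, Daniely and Malach [2] showed that it learns every $\log n$-parity once the biases are bounded away from $0$, $\frac12$ and $1$, and every $\log n$-junta once they are randomly perturbed. Their junta theorem uses a fresh random number for each coordinate, so it says nothing about the $p$-biased distribution, where all bits have the same bias.

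One might expect a single random $p$ to suffice. With probability one, every nonconstant restriction of a junta is then correlated with a relevant variable, so ID3 succeeds given enough examples. We show that "enough" is superpolynomial, and we find the order of the exponent. More generally, we let groups of coordinates share a smoothed bias, and prove that the junta theorem of [2] survives exactly when the groups have bounded size.

**Related Work** Independent smoothing of product distributions was introduced by Kalai and Teng [3]. The closest negative results are due to Blanc, Lange, Qiao and Tan [4]. Using addressing functions, they show that the theorem of [2] extends neither to depth-$k$ trees nor to functions that are only close to juntas. Our construction also uses an address, but its targets are noiseless $\log n$-juntas, which ID3 does learn under independent smoothing. Tan, Klusowski and Balasubramanian [5] prove finite-sample lower bounds for greedy trees under the uniform distribution. Our Lemma 3 adapts their idea of coupling a path of the tree with an uninformative one.

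Mossel, O'Donnell and Servedio [6] observed that a junta is correlated with its relevant variables under almost every product distribution. Arpe and Mossel [7] showed that, for each $k$, all but finitely many $p$-biased distributions allow learning $k$-juntas in time $t_p(k)\,\mathrm{poly}(n)$, with no explicit bound on $t_p$. For ID3 and a random $p$, we give matching upper and lower bounds.

Our proofs simulate one coin with others (see [8] for that subject), here from a fixed number of tosses of known bias. For boundedly many biases we use a theorem of Nesterenko [9] and Mikhailov [10] on values of integer polynomials. Lemma 7 is in the spirit of the estimates with multiplicities of Amoroso [11] and of Laurent and Roy [12]. We prove it directly, by counting as in Siegel's lemma.

### 1.1 Problem Setting

**The ID3 Algorithm** Fix an impurity function $C:[0,1]\to\mathbb R$ that is $\beta$ strongly concave and satisfies $|C(x)-C(x')|\le\gamma|x-x'|^{1/2}$. This covers the Lipschitz impurities of [2], as well as the entropy. For a sample $S$ of examples in $\{0,1\}^n\times\{0,1\}$, let
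$$\mathrm{Gain}(S,i)=C(\mathbb E_S[y])-\sum_{b\in\{0,1\}}\Pr_S[x_i=b]\,C(\mathbb E_S[y\mid x_i=b]).$$
Given $S$ and a set $A$ of features, $\mathrm{ID3}(S,A)$ returns a leaf with the majority label if the labels all agree or $A$ is empty. Otherwise it splits on the feature in $A$ of largest gain, removes that feature, and recurses on both parts of $S$. Ties go to the smallest index. The output is $T=\mathrm{ID3}(S,[n])$, and its error is $\mathcal L_{\mathcal D}(T)=\Pr_{\mathcal D}[T(x)\ne y]$.

**Shared Smoothing** Fix $\alpha,c>0$ and $\delta\in(0,\frac12)$. Partition $[n]$ into $r$ *groups* of size $g=n/r$. Group $j$ has bias
$$\theta_j=\hat\theta_j+\Delta_j,$$
where $\hat\theta_j\in(\alpha+c,1-\alpha-c)$ is arbitrary and the $\Delta_j$ are independent and uniform in $[-c,c]$. Given $\theta$, the bits $x_i$ are independent, and $p_i=\mathbb E[x_i]$ is the bias of the group containing $i$. The case $g=1$ is the model of [2]. The case $r=1$ is the $p$-biased distribution with a random $p$.

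**Learning Juntas** Labels are given by a $k$-junta, a function of at most $k$ coordinates, which is chosen before $\Delta$ is drawn. With probabilities taken over $\Delta$ and $S\sim\mathcal D^m$, we say that:

- ID3 *succeeds with $m$ examples* if every $k$-junta has $\mathcal L_{\mathcal D}(T)=0$ with probability at least $1-\delta$.
- ID3 *fails with $m$ examples* if some $k$-junta has $\mathcal L_{\mathcal D}(T)\ge2^{-k}$ with probability at least $1-\delta$.

Logarithms are in base 2, $n$ is sufficiently large, and $\sqrt{\log n}\le k\le\log n$. Constants may depend on $\alpha,c,\delta$ and $C$, and on $r$ when it is fixed. They never depend on $\hat\theta$.

### 1.2 Results

**Many Groups** Our first result gives the cost of sharing each bias among $g$ coordinates.

**Theorem 1.** *Suppose $r\ge\log^3k$. Then ID3 succeeds with every $m\ge2^{O(k\min(g,k))}$, and fails with every $m\le2^{\Omega(k\min(g,\,k/\log^2k))}$.*

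The sample complexity is therefore $2^{\Theta(gk)}$ whenever $g\le k/\log^2k$.

**Few Groups** With a bounded number of biases, the exponent is a fractional power of $k$.

**Theorem 2.** *Fix $r\ge1$. Then ID3 succeeds with every $m\ge2^{O(k^{2-1/(r+1)})}$, and fails with every $m\le2^{\Omega(k^{2-1/(r+1)})}$.*

For one random bias this is $2^{\Theta(k^{3/2})}$, which is polynomial in $n$ exactly when $k=O(\log^{2/3}n)$. A second independent bias makes matters worse, raising the exponent to $k^{5/3}$.

The lower bound also holds for almost every fixed $\theta$, with constants depending on $\theta$. So the parity theorem of [2], which applies to each bias $p\ne\frac12$ in $(0,1)$, extends to juntas for almost no $p$. The two constructions together give the following.

**Corollary.** *For $k=\lfloor\log n\rfloor$, ID3 succeeds with polynomially many examples if and only if $g=O(1)$.*

**Sharing Only the Perturbation** In our model the members of a group also share the base bias $\hat\theta_j$. Without this, even juntas of constant size can be hard.

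**Theorem 3.** *Let half of the coordinates have bias $\frac12+\frac1{\sqrt8}+\Delta$ and the rest $\frac12-\frac1{\sqrt8}+\Delta$, for a single $\Delta$ uniform in $[-0.1,0.1]$. For every $m\le2^{\Omega(n)}$ there is a $10$-junta on which the expected error of ID3 is at least $\frac14$.*

### 1.3 Open Question

Our lower bounds rule out exact learning, which is the guarantee of [2]. They also rule out reaching error $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ examples. They leave the case of constant error open.

**Open Question 1.** *Under the $p$-biased distribution with a random $p$, does ID3 learn $\log n$-juntas to error $0.01$ from polynomially many examples?*

## 2 Proofs

### 2.1 General Approach

Call a product distribution *balanced* if its biases lie in $[\alpha,1-\alpha]$. As in [2], a node of the tree is a restriction $w\in\{0,1,*\}^n$, and $\mathrm{supp}(w)$ is the set of coordinates it fixes. We write $S_w$, $\mathcal D_w$ and $f_w$ for the restricted sample, distribution and target, and $\mathcal I(\mathcal D,i)=\mathrm{Cov}_{\mathcal D}(x_i,y)$.

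The *size* of $P\in\mathbb Z[X_1,\dots,X_r]$ is the least integer $s\ge1$ such that $\deg P\le s$ and the absolute values of the coefficients sum to at most $2^s$. Size is subadditive under multiplication. The mean of a $\{0,\pm1\}$-valued function of $v$ coordinates is an integer polynomial in $\theta$. It has size at most $2v$, since the absolute values of its coefficients sum to at most $3^v$.

The first two lemmas follow the approach of [2]. They reduce the upper bounds to a question about polynomials.

**Lemma 1.** *There are constants $\epsilon_0>0$ and $c_0\ge1$ with the following property. Let $\mathcal D$ have a balanced product marginal, let $J\subseteq[n]$ and $\epsilon\le\epsilon_0$, and let*
$$m\ge m_0(|J|,\epsilon):=c_0\,\alpha^{-2|J|}\epsilon^{-10}\log(3^{|J|}n^2).$$
*With probability at least $1-1/n$, every $w$ with $\mathrm{supp}(w)\subseteq J$ has $S_w\ne\emptyset$, and ID3 splits on a coordinate of $J$ at every such node that satisfies*
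$$\max_{i\in J}|\mathcal I(\mathcal D_w,i)|\ge\epsilon\quad\text{and}\quad\max_{j\notin J}|\mathcal I(\mathcal D_w,j)|\le\epsilon^5.$$

**Lemma 2.** *Let $\epsilon\le1$, and let $\mathcal E$ be an event concerning $\theta$, of probability at least $1-\delta/4$. Suppose that*
$$\Pr[\mathcal E\text{ and }|P(\theta)|<\epsilon]\le3^{-k}\delta/4$$
*for every nonzero $P$ of size at most $2k$ that involves at most $k$ variables and has degree at most $\min(g,k)$ in each. Then ID3 succeeds with every $m\ge2^{O(k)}\epsilon^{-10}$.*

For the lower bounds, we first show that ID3 rarely finds variables that are individually uninformative.

**Lemma 3.** *Fix a balanced product distribution, a set $B$ of coordinates and $\xi\in\{0,1\}^B$. Let $\tilde x$ be a fresh input, conditioned on $\tilde x_B=\xi$.*

*(a) In any tree that ID3 builds from at most $m$ examples, the path of $\tilde x$ queries at most $\alpha^{-1}\log m$ coordinates outside $B$ in expectation.*

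*(b) Let $V_1,\dots,V_M$ be disjoint sets of at most $k$ coordinates outside $B$. Let $f_\sigma$ equal $H_\sigma(x_{V_\sigma})$ when $x_B=\xi$, and a constant $y_0$ otherwise. Suppose $|\Pr[H_\sigma=1\mid x_i]-\frac12|\le\eta$ for all $i\in V_\sigma$ and both values of $x_i$. Let $q_\sigma$ be the probability that the path of $\tilde x$ queries $V_\sigma$, in the tree built from $m$ random examples labelled by $f_\sigma$. Then*
$$\sum_\sigma q_\sigma\le k\,(Mm\eta+\alpha^{-1}\log m).$$

Each $H_\sigma$ will be a parity of almost fair coins, built by the next lemma. For an integer $\lambda\ge1$, a *$(K,\lambda)$-ladder* consists of disjoint sets of bits $U_{d,i}$, for $0\le d\le\lceil\log K\rceil$ and $i\in[\lambda]$, and families $\mathcal H_{d,i}$ of $2^{2^d}+1$ Boolean functions on $U_{d,i}$. A distribution *separates* the ladder if, for all $d$ and $i$, the means of distinct members of $\mathcal H_{d,i}$ differ by at least $2^{-\lambda2^d}$.

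**Lemma 4.** *Fix $\lambda$ and let $K$ be large. For every $(K,\lambda)$-ladder there is a list of $2^{O(K)}$ Boolean functions, on the bits of the ladder and $O(\log K)$ further bits, with the following property. For every balanced product distribution that separates the ladder and every $\tau\in[\frac14,\frac34]$, some $h$ on the list has $|\mathbb E h-\tau|\le2^{-K}$.*

The right coin depends on $\theta$, which is unknown when the junta is chosen. The list is short, however, so a single junta can hold all of it and use $O(K)$ address bits to select an entry.

A *slot* is a $t\times v$ array of distinct coordinates in which each column lies within one group. All its rows therefore have the same distribution. Given $K$ and a list of functions on $v$ bits, a slot is *good* if some function on the list, applied to a row, has mean within $2^{-K}$ of $\frac12$. Lemmas 1 and 3 give the following.

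**Theorem 4.** *For every constant $c_1$ there is $\kappa>0$ such that the following holds with $K=\lfloor\kappa k\rfloor$. Suppose $tv\le k/2$, the list has at most $2^{c_1K}$ functions, and there are at least $n^{2/3}$ disjoint slots, each good with probability at least $1-\delta/4$. Then ID3 fails with every $m\le2^{Kt/4}$.*

After proving these statements, it remains to bound polynomials from below and to build ladders on few bits.

### 2.2 Proof of the basic lemmas

*Proof (of Lemma 1).* Lemma 4 of [2] states that, for fixed $w$ and $i$, a sample of $O(\alpha^{-2|\mathrm{supp}(w)|}\rho^{-2}\log(1/\delta'))$ or more examples gives $S_w\ne\emptyset$ and $|\mathcal I(S_w,i)-\mathcal I(\mathcal D_w,i)|<\rho$ with probability $1-\delta'$. Apply it with $\rho=\epsilon^5$ to all $3^{|J|}n$ pairs $(w,i)$.

Write $I=|\mathcal I(S_w,i)|$ and $\bar p=\mathbb E_{S_w}[x_i]$. The label means of the two children differ from that of the parent by $I/\bar p$ and $I/(1-\bar p)$, in opposite directions. The two assumptions on $C$ therefore give
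$$\tfrac\beta2I^2\le\mathrm{Gain}(S_w,i)\le2\gamma\sqrt I.$$
If $\bar p\in\{0,1\}$, all three terms are zero. At a node as in the statement, some coordinate of $J$ thus has gain at least $\beta\epsilon^2/8$, and every coordinate outside $J$ has gain at most $3\gamma\epsilon^{5/2}$. The first quantity is larger when $\epsilon_0$ is small. ∎

*Proof (of Lemma 2).* Let $J$ be the set of relevant coordinates. Consider $w$ with $\mathrm{supp}(w)\subseteq J$ and $f_w$ nonconstant. The mean of $f_w$, as a polynomial in $\theta$, equals $0$ or $1$ at the origin and lies strictly between them on $(0,1)^r$. So it has a nonzero partial derivative.

This derivative is a sum, over the free coordinates $i\in J$ of one group, of the polynomials
$$P_{w,i}=\mathbb E[f_w\mid x_i=1]-\mathbb E[f_w\mid x_i=0].$$
For each $w$, fix an $i$ with $P_{w,i}\ne0$. The hypothesis applies to these at most $3^k$ polynomials. With probability at least $1-\delta/2$, all of them satisfy
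$$|\mathcal I(\mathcal D_w,i)|=p_i(1-p_i)|P_{w,i}(\theta)|\ge\alpha^2\epsilon.$$
Coordinates outside $J$ have zero covariance with the label. Apply Lemma 1 with parameter $\min(\epsilon_0,\alpha^2\epsilon)$, recalling that $\log n\le k^2$. Then ID3 splits inside $J$ whenever $f_w$ is nonconstant. When $f_w$ is constant it returns the correct leaf, because $S_w\ne\emptyset$. ∎

*Proof (of Lemma 3).* (a) At each query outside $B$, with conditional probability at least $\alpha$, the path moves to a child holding at most half of the current examples. An internal node holds at least two examples, so there are at most $\log m$ such moves.

(b) Define a *null sample* by giving each example with $x_B=\xi$ an independent fair label, and every other example the label $y_0$. Its law does not depend on $\sigma$. Let $q^0_\sigma$ be the probability that the path of $\tilde x$ queries $V_\sigma$ under this law. By (a), $\sum_\sigma q_\sigma^0\le\alpha^{-1}\log m$.

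For $i\in V_\sigma$, let $E_i$ be the event that the path of $\tilde x$ queries $i$ when ID3 is run on the features $([n]\setminus V_\sigma)\cup\{i\}$. As long as the unrestricted path avoids $V_\sigma$, the restricted path coincides with it. Hence, for every sample, the unrestricted path queries $V_\sigma$ if and only if some $E_i$ occurs.

The event $E_i$ depends on an example only through $(x_{[n]\setminus V_\sigma},x_i,y)$. The true and null laws of this triple are within $\eta$ in total variation. So $\Pr[E_i]\le q_\sigma^0+m\eta$. Now sum over $i$ and $\sigma$. ∎

*Proof (of Lemma 4).* We first produce a small mean at every scale. By the pigeonhole principle, two members of $\mathcal H_{d,i}$ have means within $2^{-2^d}$. Their difference, taken in the right order, is a $\{0,\pm1\}$-valued function $R_{d,i}$ of mean $2^{-e_{d,i}}$, where $2^d\le e_{d,i}\le\lambda2^d$.

For every $x\in[0,2K]$, some subset of the $e_{d,i}$ has its sum in $[x-\lambda,x]$. To find it, go through $d$ in decreasing order, and subtract $e_{d,1},e_{d,2},\dots$ from $x$ while the remainder exceeds $\lambda2^d$. The remainder stays nonnegative. It is at most $2\lambda2^d$ on entering level $d$, so $\lambda$ subtractions suffice there.

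Let $\ell=\lceil K/\log K\rceil$. The $R_{d,i}$ are independent, so products of them give $\{0,\pm1\}$-valued functions $R_0\equiv1,R_1,\dots,R_\ell$ with means
$$\nu_j\in[K^{-j},\,2^\lambda K^{-j}].$$

Add $O(\log K)$ selector bits, enough that each of their strings has probability at most $K^{-3}$. Cut the strings, in lexicographic order, into intervals $I_1,\dots,I_\ell$ of probability in $[\frac1{8\ell},\frac1{4\ell}]$ each, followed by an interval $I_0$ of probability at least $\frac34$. Given a prefix of each interval, define $h$ to be $\mathbf 1[R_j=1]$ when the selector lies in the prefix of $I_j$, and $\mathbf 1[R_j=-1]$ when it lies in the rest of $I_j$.

With all prefixes empty, $\mathbb Eh\le\frac14\le\tau$. Adding one string to the prefix of $I_j$ raises $\mathbb Eh$ by at most $K^{-3}\nu_j$, and adding all of $I_j$ raises it by $\Pr[I_j]\nu_j$. For $j=0,\dots,\ell$ in turn, take the longest prefix that keeps $\mathbb Eh\le\tau$.

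If the deficit $\tau-\mathbb Eh$ is at most $\Pr[I_j]\nu_j$ before step $j$, then it is at most $K^{-3}\nu_j$ afterwards. This condition holds for $j=0$. It holds for later steps by induction, because
$$K^{-3}\nu_{j-1}\le2^\lambda K^{-2}\nu_j\le\nu_j/(8\ell).$$
The final deficit is at most $2^\lambda K^{-3-\ell}\le2^{-K}$.

Finally, we count the functions that can arise. Naming the pairs that define the $R_{d,i}$ takes $O(\sum_d2^d)=O(K)$ bits. For each $j$, naming the factors of $R_j$, the interval and its prefix takes $O(\log K)$ bits. The total is $O(K)$. ∎

*Proof (of Theorem 4).* Let $a=\lceil c_1K\rceil$. Index the list as $(h_z)_{z\in\{0,1\}^a}$, allowing repetitions, and fix a set $A$ of $a$ *address* coordinates. Each $\log(1/|1-2p_j|)$ is nonnegative and has bounded expectation. By Markov's inequality there is $\epsilon=2^{-O(K)}$, with $\epsilon\le\min(\epsilon_0,2^{-K})$, such that with probability at least $1-\delta/4$,
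$$\alpha^2\prod_{j\in A}|1-2p_j|\ge2\epsilon.\tag{1}$$

Put $m_0=m_0(a,\epsilon)$. Since $\log n\le k^2\le2^K$, we have $2^K\le m_0\le2^{O(K)}$. Fix a set $B$ of $b=O(K)$ further coordinates, with $(1-\alpha)^b\le m_0^{-2}$. None of these constants depends on $\kappa$, so we may choose $\kappa$ to make $\alpha^{a+b}\ge2^{-k/2}$. In particular, $a+b\le k/2$ and $2^a\le\sqrt n$.

Let $V_1,\dots,V_M$ be the slots that avoid $A\cup B$, so $M\ge n^{2/3}-k$. Writing $x^{\sigma,l}$ for row $l$ of $V_\sigma$, define the $k$-junta
$$f_\sigma(x)=\begin{cases}\bigoplus_{l=1}^th_{x_A}(x^{\sigma,l})&\text{if }x_B=\mathbf 1,\\[2pt]\bigoplus_{j\in A}x_j&\text{otherwise.}\end{cases}$$
The second case is there to make ID3 query the address first.

Fix $\theta$ satisfying (1). For each good slot $\sigma$, choose an address $z(\sigma)$ whose function witnesses that it is good. Given the tree built for $f_\sigma$, let $Y_\sigma$ be the probability that the path of a fresh input queries $V_\sigma$, conditioned on $x_A=z(\sigma)$ and $x_B=\mathbf 1$. We claim that, uniformly in $\theta$,
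$$\frac1M\sum_{\sigma\text{ good}}\mathbb E_S[Y_\sigma]=o(1).\tag{2}$$

*Case $m<m_0$.* With probability at least $1-1/m_0$, no example has $x_B=\mathbf 1$. The tree is then the one built from the labels $\bigoplus_{j\in A}x_j$, whatever $\sigma$ is. Apply Lemma 3(a) to this tree once for each address, with $A\cup B$ as the fixed coordinates. The left side of (2) is at most
$$\frac1{m_0}+\frac{2^a\log m}{\alpha M}=o(1).$$

*Case $m\ge m_0$.* Let $\mathrm{supp}(w)\subsetneq A$. If the label were always $\bigoplus_{j\in A}x_j$, then by (1) each free address coordinate would have $|\mathcal I(\mathcal D_w,i)|\ge2\epsilon$, and every other coordinate would have covariance zero. The true label differs from this parity with probability at most $m_0^{-2}\le\epsilon^5$, which changes each covariance by at most $\epsilon^5$. By Lemma 1, with probability at least $1-1/n$, every path begins by querying all of $A$. The subtree at address $z$ is then $\mathrm{ID3}(S_z,[n]\setminus A)$, where $S_z$ consists of the examples with $x_A=z$.

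Conditioned on its size, $S_z$ is an independent sample of at most $m$ examples. Apply Lemma 3(b) to it, using the slots with $z(\sigma)=z$. Conditioning on one coordinate leaves $t-1$ rows untouched. Each contributes to the parity an independent bit whose mean is within $2^{-K}$ of $\frac12$. So we may take $\eta=2^{-(K-1)(t-1)}$.

Since $2^K\le m\le2^{Kt/4}$, we have $t\ge4$ and $m\eta\le2^{-K}$. Summing over $z$, the left side of (2) is at most
$$\frac1n+k2^{-K}+\frac{k2^a\log m}{\alpha M}=o(1).$$
This proves (2).

Now choose $\sigma$ uniformly at random. With probability at least $1-\delta/2-o(1)$ over $\sigma$, $\theta$ and $S$, the slot is good and $Y_\sigma\le\frac12$. Hence some fixed $\sigma$ has this property with probability at least $1-\delta$.

When it holds, consider a fresh input with $x_A=z(\sigma)$ and $x_B=\mathbf 1$. The coordinates outside $V_\sigma$ determine whether its path avoids $V_\sigma$, and also the prediction if it does. The label is independent of those coordinates, and takes each value with probability at least $\frac13$. Therefore $\mathcal L_{\mathcal D}(T)\ge\alpha^{a+b}/6\ge2^{-k}$. ∎

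### 2.3 Many Groups

Both halves of Theorem 1 use a standard anti-concentration estimate. A version for multilinear polynomials appears in [3].

**Lemma 5.** *If a nonzero integer polynomial $P$ involves $j$ variables and has degree at most $d$ in each, then $\Pr[|P(\theta)|<\epsilon]\le(2/\sqrt c)^j\epsilon^{1/(2d)}$.*

*Proof.* For every $\rho\in\mathbb C$ we have $\mathbb E|\theta_1-\rho|^{-1/2}\le2/\sqrt c$. Let $P_1$ be the leading coefficient of $P$ in $X_1$, which is almost surely nonzero at $\theta$. Fix the other variables and factor $P$ into at most $d$ linear terms. Hölder's inequality gives
$$\mathbb E_{\theta_1}|P|^{-1/(2d)}\le(2/\sqrt c)\,|P_1|^{-1/(2d)}.$$
Repeating this for each variable ends at a nonzero integer. So $\mathbb E|P|^{-1/(2d)}\le(2/\sqrt c)^j$, and Markov's inequality completes the proof. ∎

*Proof (of Theorem 1).* By Lemma 5, the hypothesis of Lemma 2 holds with $\mathcal E$ the whole space and $\epsilon=\big(\frac\delta4(\sqrt c/6)^k\big)^{2\min(g,k)}$. This gives the upper bound.

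For the lower bound, let $U_{d,i}$ have $d+1$ bits, and let $\mathcal H_{d,i}$ consist of any $2^{2^d}+1$ distinct Boolean functions on them. If the bits belong to distinct groups, these functions have distinct multilinear mean polynomials. By Lemma 5, the probability that the ladder is not separated is at most
$$\lambda\sum_{d\ge0}2^{2^{d+1}}(2/\sqrt c)^{d+1}\,2^{-\lambda2^{d-1}}.$$
This is below $\delta/4$ for a large constant $\lambda$. Lemma 4 then gives a list of $2^{O(K)}$ functions on $v=O(\log^2k)\le r$ bits.

Put $t=\min(g,\lfloor k/(2v)\rfloor)$. Form each slot from $t$ coordinates in each of $v$ distinct groups. There are $\lfloor r/v\rfloor\lfloor g/t\rfloor\ge n/(2k)$ disjoint slots of this kind, each good with probability at least $1-\delta/4$. Theorem 4 applies, with $Kt=\Omega(k\min(g,k/\log^2k))$. ∎

### 2.4 Few Groups

Fix $r$. Call $\theta$ *$\Lambda$-generic* if every nonzero integer polynomial of size $s$ satisfies $|P(\theta)|\ge2^{-\Lambda s^{r+1}}$.

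Mikhailov [10] proved that for almost every $\theta\in\mathbb R^r$ there is a constant $c(\theta)$ such that
$$\ln|P(\theta)|\ge-c(\theta)\,(\deg P+\ln H(P))^{r+1}$$
for all nonzero $P\in\mathbb Z[X_1,\dots,X_r]$. Here $H(P)$ is the largest absolute value of a coefficient. The case $r=1$ is due to Nesterenko [9].

Thus almost every point is $\Lambda$-generic for some $\Lambda$. Our $\theta$ has density at most $(2c)^{-r}$ on $[0,1]^r$. So we can fix $\Lambda$, independently of $\hat\theta$, such that $\theta$ is $\Lambda$-generic with probability at least $1-\delta/4$. From now on, "generic" means $\Lambda$-generic and in $[\alpha,1-\alpha]^r$.

**Lemma 6.** *For large $K$ there is a list of $2^{O(K)}$ Boolean functions on $v=O(K^{1/(r+1)})$ bits, each bit assigned to a group, with the following property. For every generic $\theta$ and every $\tau\in[\frac14,\frac34]$, some function on the list has mean within $2^{-K}$ of $\tau$.*

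These coins give the lower bound. We use them again for the upper bound, where genericity alone would give only $2^{O(k^{r+1})}$ examples.

**Lemma 7.** *Let $\theta$ be generic and $N$ large. For every nonzero integer polynomial $P$ of size at most $N$, there is $\zeta\in\mathbb C^r$ with*
$$\|\zeta-\theta\|_\infty\le2^{-N}\quad\text{and}\quad|P(\zeta)|\ge2^{-O(N^{2-1/(r+1)})}.$$

*Proof (of Theorem 2).* For the lower bound, take the list of Lemma 6 and $t=\lfloor k/(2v)\rfloor=\Omega(k^{1-1/(r+1)})$. There are at least $\lfloor g/k\rfloor\ge n^{2/3}$ disjoint slots whose columns lie in the assigned groups. All of them are good when $\theta$ is generic, so Theorem 4 applies.

For the upper bound, fix a nonzero $P$ of size at most $2k$. Let $R$ be a partial derivative of $P$ of any order, possibly $P$ itself, and fix all coordinates of $\theta$ except $\theta_i$. Unless $R$ vanishes identically on this line, $\partial_iR/R$ is a sum of at most $2k$ terms $1/(\theta_i-\rho)$, one for each root $\rho$. So $|\partial_iR(\theta)|>4^k|R(\theta)|$ forces $\theta_i$ to lie within $2k4^{-k}$ of a root. This has probability at most $4k^24^{-k}/c$.

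There are at most $r(2k+1)^r$ pairs $(R,i)$ with $R\ne0$. Outside an event of probability at most $3^{-k}\delta/4$, we therefore have $|\partial^eP(\theta)|\le4^{k|e|}|P(\theta)|$ for every multi-index $e$. Taylor's formula then gives
$$|P(\zeta)|\le\exp(r)\,|P(\theta)|\qquad\text{whenever }\|\zeta-\theta\|_\infty\le4^{-k}.$$
If $\theta$ is also generic, Lemma 7 with $N=2k$ yields $|P(\theta)|\ge2^{-O(k^{2-1/(r+1)})}$. Apply Lemma 2, with $\mathcal E$ the event that $\theta$ is generic. ∎

The lower bound used the randomness of $\theta$ only to obtain genericity and (1). With suitable constants, both hold for almost every fixed $\theta$. This justifies the remark after Theorem 2.

*Proof (of the Corollary).* For $r\ge\log^3k$, use Theorem 1. For $r<\log^3k$, the one-bias construction above has $\lfloor g/k\rfloor\ge n^{2/3}$ slots inside a single group. So ID3 fails with every $m\le2^{\Omega(k^{3/2})}$. ∎

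*Proof (of Lemma 6).* At level $d$, put $s=\lceil2^{d/(r+1)}\rceil$ and let $U_{d,i}$ have $3s$ bits from each group. For each $j\in\{s+1,\dots,2s\}^r$, at least $\binom{3s}{s}\ge2^s$ strings have exactly $j_l$ ones in group $l$ for every $l$. Choose $N_j\in\{0,\dots,2^s\}$ and accept the first $N_j$ of these strings. Reject all other strings.

This defines $(2^s+1)^{s^r}\ge2^{2^d}+1$ functions, from which we take $\mathcal H_{d,i}$. Their mean polynomials are distinct, because the products $\prod_lX_l^{j_l}(1-X_l)^{3s-j_l}$ are linearly independent. The difference of two of them has size at most $6rs$. Hence every generic $\theta$ separates the ladder with $\lambda=\lceil\Lambda(12r)^{r+1}\rceil$. The ladder has $O(\sum_d2^{d/(r+1)})=O(K^{1/(r+1)})$ bits. Apply Lemma 4, assigning its additional bits to the first group. ∎

*Proof (of Lemma 7).* We find a multiple of $P$ whose form prevents it from being very small throughout a neighbourhood of $\theta$.

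Let $s=\lceil N^{1/(r+1)}\rceil$. Let $\mathcal F$ be the set of the $2^{s^{r+1}}$ polynomials with degree less than $s$ in each variable and coefficients in $\{0,\dots,2^s-1\}$. Differences of its members have size $O(s)$. By genericity there is an integer $L$, with $N\le L=O(N)$, such that $2^{1-L}\le|F(\theta)|\le2^{L-1}$ for all nonzero $F\in\mathcal F-\mathcal F$.

*Step 1: local coordinates.* Apply Lemma 6 with $K=5L$, so that $v=O(s)$. Put $\tau_0=\frac12+2^{-3L}$. For $i\in[r]$, choose an integer $n_i$ with $\tau_i=(4v\theta_i-n_i)/2\in[\frac14,\frac34]$. We obtain mean polynomials $\mu_0,\dots,\mu_r$ with $|\mu_i(\theta)-\tau_i|\le2^{-5L}$. Define
$$Q_0=2\mu_0-1,\qquad Q_i=4vX_i-n_i-2\mu_i,\qquad Q=(Q_1,\dots,Q_r).$$
These are integer polynomials of size $O(s)$.

On $[0,1]^r$, the gradient of the mean of a Boolean function of $v$ bits has $\ell_1$ norm at most $v$. So the map $x\mapsto x-Q(x)/(4v)$ has Jacobian of $\ell_\infty$ operator norm at most $\frac12$ there. It moves $\theta$ by at most $2^{-5L-1}$. By the contraction principle it has a fixed point $\omega$ within $2^{-5L}$ of $\theta$. Thus $Q(\omega)=0$, and the Jacobian $Q'(\omega)$ has an inverse of norm at most $1$.

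Between $\theta$ and $\omega$, a polynomial of size $O(s)$ changes by at most $2^{O(s)-5L}\le2^{-4L}$. So for all nonzero $F\in\mathcal F-\mathcal F$,
$$2^{-L}\le|F(\omega)|\le2^L,\qquad2^{-3L}\le Q_0(\omega)\le2^{2-3L}.\tag{3}$$

*Step 2: a multiple of $P$.* For an integer $q\ge1$, consider the sums
$$G=\sum_{e\in\{0,\dots,q-1\}^{r+1}}F_e\,Q_0^{e_0}Q_1^{e_1}\cdots Q_r^{e_r},\qquad F_e\in\mathcal F.\tag{4}$$
Each has size at most $D=c_2qs$, for an integer constant $c_2$ independent of $q$. There are $2^{(D/c_2)^{r+1}}$ tuples $(F_e)$.

Let $W$ range over the $2^{D^{r+1}}$ polynomials with degree less than $D$ in each variable and coefficients in $\{0,\dots,2^D-1\}$. Then $G+PW$ has degree less than $D+N$ in each variable, and coefficients of absolute value at most $2^{D+N+1}$. There are at most $2^{(D+2N)^{r+1}}$ such polynomials.

Take $q=\lceil c_3N/s\rceil$, with the constant $c_3$ so large that
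$$(1+2N/D)^{r+1}<1+c_2^{-(r+1)}.$$
Then $D=O(N)$, and two different pairs $((F_e),W)$ give the same polynomial $G+PW$. Their tuples differ, because $P\ne0$. Subtracting and renaming, we obtain
$$G=PW,$$
where $W$ has size $O(N)$ and $G$ has the form (4) with $F_e\in\mathcal F-\mathcal F$, not all zero.

*Step 3: a point where $G$ is not small.* Collect terms as
$$G=\sum_{e\in\{0,\dots,q-1\}^r}G_e\,Q_1^{e_1}\cdots Q_r^{e_r},\qquad G_e=\sum_{e_0=0}^{q-1}F_{(e_0,e)}Q_0^{e_0}.$$
Call $e$ *active* if some $F_{(e_0,e)}$ is nonzero. For active $e$, the term with the least such $e_0$ dominates at $\omega$. Indeed, (3) gives
$$|G_e(\omega)|\ge Q_0(\omega)^{q-1}\big(2^{-L}-2^{L+1}Q_0(\omega)\big)\ge2^{-3Lq}.$$

Let $j\le rq$ be the least total degree of an active $e$, and put $\Psi(y)=\sum_{|e|=j}G_e(\omega)y^e$. By Parseval's identity, some $y\in\mathbb C^r$ with all $|y_i|=1$ has $|\Psi(y)|\ge2^{-3Lq}$. Set $u=Q'(\omega)^{-1}y$, so that $\|u\|_\infty\le1$.

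We have $Q(\omega+zu)=zy+O(z^2)$ as $z\to0$. Hence the coefficient of $z^j$ in $G(\omega+zu)$ is $\Psi(y)$. By Cauchy's estimate on the circle $|z|=2^{-2N}$, some $\zeta=\omega+zu$ satisfies
$$|G(\zeta)|\ge2^{-3Lq-2Nrq}=2^{-O(N^2/s)}.$$
This point is within $2^{-N}$ of $\theta$, so $|W(\zeta)|\le2^{O(N)}$. Since $G=PW$, the lemma follows. ∎

### 2.5 Sharing Only the Perturbation

*Proof (of Theorem 3).* Let $p$ and $p'$ be the two biases, so that $(p-p')^2=\frac12$ for every $\Delta$. Take three bits of bias $p$ and two of bias $p'$. There are $\binom3i\binom2j$ strings with $i$ ones among the first three bits and $j$ ones among the last two. Give these strings signs whose sum is the following number.

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $j=0$ | $1$ | $1$ | $-3$ | $1$ |
| $j=1$ | $2$ | $6$ | $-6$ | $-2$ |
| $j=2$ | $-1$ | $3$ | $-1$ | $-1$ |

This is possible because each entry has the same parity as $\binom3i\binom2j$ and is no larger in absolute value. Expanding shows that the mean of the sign is
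$$(1-2p)\big(1-2(p-p')^2\big)=0.$$
These five bits therefore give an exactly fair coin for every $\Delta$.

Take $M=\lfloor n/12\rfloor$ disjoint sets $V_\sigma$, each with six bits of bias $p$ and four of bias $p'$. Let $f_\sigma$ be the parity of two independent such coins on $V_\sigma$. The proof of Lemma 3 makes no assumption on the size of $k$, so part (b) applies with $k=10$, $B=\emptyset$, $\eta=0$ and $\alpha=0.04$.

Averaging over $\Delta$, there is a $\sigma$ for which the path of a fresh input queries $V_\sigma$ with probability at most $250\log m/M$. This is at most $\frac12$ when $m\le2^{M/500}$. Whenever the path avoids $V_\sigma$, the prediction is wrong with probability $\frac12$. ∎

## References

[1] J. R. Quinlan. Induction of decision trees. *Machine Learning* 1, 1986.

[2] A. Brutzkus, A. Daniely and E. Malach. ID3 learns juntas for smoothed product distributions. arXiv, June 2019; COLT 2020. Lemma numbers refer to the arXiv version.

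[3] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv, 2008.

[4] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.

[5] Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

[6] E. Mossel, R. O'Donnell and R. A. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences* 69(3), 2004.

[7] J. Arpe and E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

[8] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15(1A), 2005.

[9] Yu. V. Nesterenko. Order function for almost all numbers. *Matematicheskie Zametki* 15(3), 1974.

[10] S. V. Mikhailov. Transcendence type for almost all points in real $m$-dimensional space. *Sbornik: Mathematics* 198(10), 2007.

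[11] F. Amoroso. Polynomials with high multiplicity. *Acta Arithmetica* 56, 1990.

[12] M. Laurent and D. Roy. Criteria of algebraic independence with multiplicities and interpolation determinants. *Transactions of the American Mathematical Society* 351, 1999.
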